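# On the Domains of Uniform Approximation by Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recurrent networks can approximate every bounded function on unary sequences in the maximum norm, but not every bounded function on binary sequences. We locate the boundary between these cases. For a set $L$ of words, let $C(L)$ be the least number such that, for all $r$, every word has at most $C(L)\,r$ continuations into $L$ of length less than $r$.

Networks of rectified linear and threshold neurons approximate all bounded functions on $L$ uniformly if and only if $C(L)$ is finite. In this case $O(C(L)\log(1/\epsilon))$ neurons give accuracy $\epsilon$, with a bounded number of context neurons and fixed weights. The condition is necessary for all piecewise polynomial and all bounded Lipschitz activation functions.

On finite data the same number of neurons suffices for ReLU networks and for standard sigmoidal networks. Consequently, the condition also characterizes the domains on which ReLU networks of bounded size are universal in probability.

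**Keywords:** Recurrent neural networks, universal approximation, maximum norm, memorization, real time computation

## 1 Introduction

A recurrent network processes inputs of any length, so one may ask for a single network that is accurate on infinitely many sequences. Three kinds of concession are known to make this possible.

The first restricts the function. Mappings with fading memory can be approximated uniformly in time [12], and optimal rates are known for natural classes of them [17].

The second grants the network additional time after the input has ended. It can then unpack advice stored in a real number and compute arbitrary Boolean functions [19, 13]. In the same spirit, one ReLU network converges to a given continuous function if it runs long enough [1].

The third restricts the domain. The function is arbitrary, and the answer is due as soon as the last letter has been read. Hammer [13] showed that every bounded function on $\{1\}^*$ can be approximated in the maximum norm, whereas some Boolean functions on $\{0,1\}^*$ cannot. She also interpolated $p$ examples with $O(p)$ neurons, and asked for bounds on the weights and on the number of neurons needed for an entire function.

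We study the third setting for an arbitrary set $L$ of words, and show that it is governed by one number, the local density $C(L)$.

- With ReLU and threshold neurons, all bounded functions on $L$ can be approximated in the maximum norm exactly when $C(L)<\infty$ (Theorem 11).
- One network with $O(C\log(1/\epsilon))$ neurons and bounded rational weights serves all domains of density at most $C$ and all functions from them to $[0,1]$. Only its initial context changes (Theorem 9).
- On finite data this bound holds for ReLU and for sigmoidal networks. For ReLU networks, $C(L)$ determines the necessary size up to a polynomial, for each individual data set (Corollary 12).

The closest earlier results concern capacity. The VC dimension of a piecewise polynomial recurrent architecture grows at most linearly in the input length, and particular sets attain linear growth [15]. Moore [16] used such bounds against real time recognizers. Our necessity proof is this known counting argument, applied after every prefix. The new part is the converse: *every* set that passes the counting test is shattered, by one network, with no loss of a logarithmic factor. For comparison, feedforward ReLU networks need about $\sqrt p$ parameters to memorize $p$ separated points [21], whatever the points are.

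Several ingredients are borrowed. Storing labels in $O(1)$ bits per key, without the keys, is the retrieval problem of [7]. Describing an object by the index of the first successful sample is the idea of [14]. Lemma 4 combines a drift inequality as in [9] with a one-sided local lemma as in [18]. Time is divided by the Calderón–Zygmund and Whitney decompositions [20], and registers are shared by reversible computation on occupied memory [2, 3].

Section 2 fixes the notation. Section 3 contains the main construction, a machine that retrieves labels without delay. Sections 4 and 5 derive the results for the maximum norm and for approximation in probability. Open questions are collected at the end.

## 2 Definition

We use the networks of [13]. A feedforward network is an acyclic graph of neurons, each of which applies its activation function to an affine combination of its predecessors. Output neurons may be linear. The alphabet $\Sigma$ is a fixed finite set of integers.

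**Definition 1** A **recurrent network** consists of feedforward networks $g:\mathbb R^{1+l}\to\mathbb R^l$ and $h:\mathbb R^l\to\mathbb R$. With **initial context** $\mathbf y\in\mathbb R^l$ it computes $h\circ\tilde g_{\mathbf y}$, where $\tilde g_{\mathbf y}$ maps the empty word to $\mathbf y$ and $\tilde g_{\mathbf y}(wa)=g(a,\tilde g_{\mathbf y}(w))$. The number $l$ is the **encoding dimension**. The network approximates $f:L\to\mathbb R$ with accuracy $\epsilon$ if $|h(\tilde g_{\mathbf y}(w))-f(w)|\le\epsilon$ for all $w\in L$.

A **ReLU-threshold network** uses the activations $\max(0,x)$ and $H$, where $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. A **squashing function** is monotone with limits $0$ at $-\infty$ and $1$ at $+\infty$. It has a **local linearity** if it is continuously differentiable near a point where its derivative is not zero. The standard sigmoid is an example.

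**Definition 2** The **local density** of a nonempty set $L\subset\Sigma^*$ is
$$C(L)=\sup_{u\in\Sigma^*,\ r\ge1}\ \frac{\#\{v:\ |v|<r,\ uv\in L\}}{r}\ \in[1,\infty].$$

Up to a constant factor, this is the density of $L$ in the balls of the prefix tree, as considered in bandwidth problems [5]. Its finiteness resembles Carleson's condition for interpolating sequences [4].

As an intermediate model we use an **adding machine**. It has a finite control and finitely many registers with values in $[0,1)$. Its instructions are:

- *push* a bit $\beta$: $x\leftarrow(x+\beta)/2$;
- *pop*: $x\leftarrow 2x \bmod 1$, where the removed bit is reported to the control;
- *add* or *subtract* another register modulo 1.

A register can serve as a stack, and two stacks form a tape. Tapes with several heads can be simulated by ordinary tapes in real time [10], so we use them freely. The machine works **in real time** if it executes a fixed number of instructions for each input bit and then outputs a bit.

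Logarithms have base 2. Random strings are uniformly distributed, and $(a,b]$ denotes an interval of integers.

## 3 Retrieval in real time

Let $A$ be a sufficiently large absolute constant. The constants $c,c_1,c_2$ and all constants in the machine are independent of $A$, and $c$ may change from line to line. Call $L\subset\{0,1\}^*$ **thin** if it has no word shorter than $A^4$ and
$$\#\{v:\ |v|\le r,\ uv\in L\}\le 1+r/A^4\quad\text{for all }u\text{ and all }r\ge 0.$$
We construct one machine that can output any labeling of any thin set in real time.

Although each branch of a thin set is sparse, words from many different branches may end at about the same time. Shortly before such a crowded period, the machine uses a fingerprint of its input to select a smaller program from a table. This program has to serve only the current branch, and it proceeds in the same way. The recursion has unbounded depth. We must therefore make sure that the total cost stays bounded, both in bits per word and in instructions per input bit.

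The first lemma provides the tables. The coefficient of $k_j$ in it has to be exactly 1.

**Lemma 3** *There are a constant $c_1$ and maps $\Phi:\{0,1\}^{9n}\times\{0,1\}^n\to\{0,1\}^n$, computable by an adding machine in $O(n)$ instructions, with the following property. Let $z_1,\dots,z_\nu\in\{0,1\}^n$ be distinct. Let $E_j\subset\{0,1\}^n$ have probability at least $2^{-k_j}$, where $k_j\ge1$, and assume*
$$k:=\sum_j\big(k_j+c_1\sqrt{k_j}\big)\le n.$$
*Then a random table $\theta$ satisfies $\Phi(\theta,z_j)\in E_j$ for all $j$ with probability at least $2^{-k}$.*

**Proof:** For random $2n$-bit numbers $\alpha,\beta$, the values
$$\big\lfloor((\alpha z+\beta)\bmod 2^{2n})/2^n\big\rfloor,\qquad 0\le z<2^n,$$
are uniform and pairwise independent [6]. An adding machine computes such a value by Horner's rule, with $O(n)$ pushes, pops and additions. A table consists of two such functions $F_1,F_2$ and a text of $n$ bits.

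A prefix of the text is read as a binary tree in preorder. Two bits per node tell whether it is an inner node, an empty leaf, or a leaf followed by a positive integer $i$. Integers are written in the prefix code of Elias [8], whose length exceeds $\log i$ and is at most $\log i+2\log(1+\log i)+1$.

To compute $\Phi(\theta,z)$, follow the bits of $F_1(z)$ down the tree, skipping subtrees with a counter. If a leaf with an integer $i<2^n$ is reached, return $F_2(i)$. In all other cases return $0^n$. This takes linear time.

Given $F_1$ and $F_2$, consider the tree whose inner nodes are the strings that are prefixes of $F_1(z_j)$ for at least two $j$. Their expected number is at most
$$\sum_{d\ge0}\min(2^d,\nu^22^{-d})\le4\nu.$$
Label the leaf of $z_j$ with the least positive $i_j<2^n$ such that $F_2(i_j)\in E_j$, or with $i_j=2^n$ if there is none. Chebyshev's inequality gives $P(i_j>i)\le2^{k_j}/i$, hence $\mathbb E\log i_j\le k_j+3$.

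Let $X$ be twice the number of nodes plus the code lengths of the $i_j$. For suitable $c_1$ we obtain $\mathbb EX\le k-1$. If two values $F_1(z_j)$ coincide or some $i_j=2^n$, then $X>n$. If $X\le n$, the text starts with the code of this tree with probability $2^{-X}$, and then all requirements hold. By Jensen's inequality the probability of success is at least
$$\mathbb E\,2^{-X}-2^{-n}\ge2^{1-k}-2^{-n}\ge2^{-k}.\qquad\square$$

Next we need fingerprints that can be updated in constant time and read to precision $s$ in time $O(s)$. Let $M$ be a large power of two, $Q=4M^2$ and $G=4Q$. A **seed** of length $n$ consists of pairs
$$(q_t,d_t)\in\{M,\dots,2M-1\}\times\{0,\dots,G-1\},\qquad 1\le t\le n.$$
Put $\gamma_t=\sum_{i\ge t}d_iG^{t-i-1}$. The **fingerprint** $Y_t\in(\mathbb R/\mathbb Z)^2$ of a binary word $a_1\dots a_t$ is defined by $Y_0=0$ and
$$Y_t=B(q_t)Y_{t-1}+\begin{pmatrix}a_t\gamma_t\\0\end{pmatrix},\qquad B(q)=\begin{pmatrix}1&0\\q&1\end{pmatrix}\begin{pmatrix}1&q\\0&1\end{pmatrix}.$$
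Since $\gamma_{t+1}=G\gamma_t\bmod1$, an update takes a bounded number of pops and additions. The **key of precision $s$** consists of the first $s$ bits of both coordinates.

**Lemma 4** *There are $M$ and $s_0$ with the following property. Consider $\nu$ requests $(t,s,U)$ with pairwise different $t$, where $s\ge s_0$, $t+s\le n$, and $U$ is a set of at most $s$ words of length $t$. For a random seed, with probability at least $2^{-\nu}$, the words in each request have pairwise different keys of precision $s$.*

**Proof:** We show that a collision is unlikely even when earlier collisions are excluded. We use the maximum norm, and on the torus the corresponding distance to $0$. Both $B(q)$ and its inverse are integer matrices of norm at most $Q$.

For large $M$ and random $q$,
$$\mathbb E\,\|B(q)v\|^{-1/5}\le\tfrac12\|v\|^{-1/5}\qquad(0\ne v\in\mathbb R^2).\tag{1}$$
To see this, let $\|v\|=1$. If $|v_2|\le1/(4M)$, then $|v_1+qv_2|\ge1/2$ for all $q$. Otherwise $|v_1+qv_2|<M^{-1/2}$ holds for at most $9\sqrt M$ values of $q$. For all remaining $q$ we have $\|B(q)v\|\ge\sqrt M-1$. So the left side of (1) is at most $9M^{-1/2}Q^{1/5}+(\sqrt M-1)^{-1/5}$, which tends to $0$.

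Extend the seed to an infinite random sequence. Fix two words of a request $(t,s,U)$, and let $\Delta_i$ be the difference of their fingerprints at time $i$. Changing the digits $d_i$ with $i>t+s$ moves $\Delta_t$ by at most
$$\sum_{j\le t}Q^{t-j}G^{j-t-s-1}\le2^{-s}.$$
Let $Z$ be the event that $\|\Delta_t\|\le2\cdot2^{-s}$ when these digits are replaced by zeros. It depends only on the first $t+s$ pairs. It occurs if the two keys coincide for the finite seed, and it implies $\|\Delta_t\|\le3\cdot2^{-s}$ for the infinite seed. From now on $\Delta$ refers to the infinite seed, and $s_0$ is so large that $3\cdot 2^{-s}\le 1/(2Q)$.

Let $\tau$ be the last position where the two words differ. Split $Z$ into events $Z_j$, $\tau\le j\le t$, according to the least $j\ge\tau$ such that $\|\Delta_i\|\le1/(2Q)$ for all $j\le i\le t$. On $Z_j$ there is no wrapping around the torus after time $j$, so the shortest representative of $\Delta_i$ evolves linearly.

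Condition on all $d_i$ and on $q_1,\dots,q_j$. By (1) and Markov's inequality, $Z_j$ then has probability at most
$$(3\cdot2^{-s})^{1/5}\,2^{-(t-j)}\,\|\Delta_j\|^{-1/5}.$$
If $j>\tau$, then $Z_j$ requires $\|\Delta_j\|\ge\|\Delta_{j-1}\|/Q>1/(2Q^2)$.

If $j=\tau$, fix the first $\tau-1$ pairs and $q_\tau$. The first coordinate of $\Delta_\tau$ is then an affine function of the uniform variable $\gamma_\tau$. Its slope differs from $\pm1$ by at most $\sum_{i\ge1}(Q/G)^i=1/3$. Hence $\|\Delta_\tau\|^{-1/5}$ has bounded conditional expectation. In both cases
$$P(Z_j\mid\text{first }j-1\text{ pairs})\le c\,2^{-s/5-(t-j)}.\tag{2}$$

Let $S_e$ be the event that no $Z$ with $t+s\le e$ occurs. We show $P(S_e)\ge0.95\,P(S_{e-1})$ by induction. The induction hypothesis gives $P(S_{j-1})\le2^{(e-j)/10}P(S_{e-1})$ for $j\le e$. For an event $Z$ with $t+s=e$, (2) yields
$$P(S_{e-1}\cap Z)\le\sum_jP(S_{j-1}\cap Z_j)\le c\,2^{-s/10}P(S_{e-1}).$$
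Requests with $t+s=e$ have different $s$, and each has at most $s^2$ pairs. So it suffices to choose $s_0$ with $\sum_{s\ge s_0}cs^22^{-s/10}\le0.05$.

Finally, $S_e\ne S_{e-1}$ for at most $\nu$ values of $e$. $\square$

We now describe the recursive programs. Step $t$ is the step in which the $t$-th input bit is read.

A **burst** is an interval $(z,z+\ell]$ of $\ell\ge64$ steps. Cut it at the points $z+2^j$ and $z+\ell-2^j$ for all $j\ge2$ with $2^j\le\ell/3$. This gives points $z=b_0<b_1<\dots<b_\omega=z+\ell$, and we put $b_i=b_\omega$ for $i>\omega$. The **blocks** $(b_{i-1},b_i]$ have lengths $s_i$ with the following properties:

- $s_1=s_2=s_\omega=4$;
- neighboring lengths differ by a factor of at most 8;
- the whole of block $i$ lies within distance $2s_i$ of one end of the burst.

A **token** is read from a bit stream as follows. Read up to the first one, divide the number of zeros by 5, and round down to obtain $j$. If $j<6$, the token is $1$. Otherwise the next $j$ bits select a token in $[2^j,2^{j+1})$.

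**Definition 5** A **frame** of size $s\ge4$ is a triple of integers $(t_0,x,x')$ with $0\le t_0\le x<x'\le\min(x+2s,\,t_0+10s)$. A **program** of size $s$ is a string of $\Lambda s$ bits, divided into

- an offset field of $s$ bits,
- a value bit and a switch bit,
- a token field of $80s$ bits,
- a seed of length $12s$,
- a table field, consisting of the remaining bits.

The constant $\Lambda$ is chosen so that the table field has at least $\Lambda s/2$ bits. If the offset field starts with the Elias code of $o+1$, where $0\le o\le s/16$, the **offset** of the program is $o$. Otherwise it is $0$.

A program and a frame of the same size determine a **plan**, which produces an output at each step of $(x,x']$.

*Layout.* Read one token for each step of $(x,x']$ and go from left to right. A step not yet covered is **plain** if its token is 1, and it starts a burst of length $\ell$ if its token is $\ell>1$. This layout is **accepted** if the switch is 1, the token field was long enough, and for every $y$ at most $y/40$ of the first $y$ steps and at most $y/40$ of the last $y$ steps lie in bursts. If it is not accepted, all steps are declared plain.

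*Plain steps.* The output is the value bit.

*Bursts.* Put $x_0=b_0$ and $x_1=b_1$. On $(x_0,x_1]$ a plan with value 0 and without bursts is run. For $i\ge2$, the table of block $i$ consists of the next unused $9\Lambda s_i$ bits of the table field. Take the key of precision $s_i$ of the input bits in $(t_0,b_{i-2}]$, padded with zeros. Apply $\Phi$ to the table and this key to obtain a program of size $s_i$. Let $x_i$ be $b_i$ plus its offset. On $(x_{i-1},x_i]$ the plan of this program with frame $(b_{i-2},x_{i-1},x_i)$ is run.

The definition is consistent. The tables need at most $9\Lambda\cdot2s/40<\Lambda s/2$ bits. We have $s_i/2\le x_i-x_{i-1}\le2s_i$, $x_i-b_{i-2}\le10s_i$ and $x_\omega=b_\omega$. The recursion ends because $s_i\le s/20$. Note that, once the frame is given, a plan does not depend on the offset field of its own program.

We will never write down the positions of the words, since that would cost too many bits. Instead we estimate the probability that a random program happens to be right.

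**Lemma 6** *Fix a frame. Let $J_1,\dots,J_\nu\subset(x,x']$ be disjoint bursts which, for every $y$, cover at most $y/80$ of the first $y$ steps and at most $y/80$ of the last $y$ steps. With probability at least $2^{-\nu-3}\prod_i|J_i|^{-7}$, the layout of a random program is accepted and contains all $J_i$.*

**Proof:** Continue the token field to an infinite random stream, so that the tokens are independent. A token $\xi$ equals a given $\ell\ge64$ with probability at least $\ell^{-7}$, and in that case it uses at most $\ell$ bits. On average a token uses at most 3 bits. The variable $\zeta=\xi\cdot1_{\xi>1}$ has expectation at most $2^{-22}$.

Require that the first step of each $J_i$ has token $|J_i|$. At each step outside the $J_i$, require that the token does not reach into the next $J_i$ or beyond $x'$. Each of the $\nu+1$ gaps contributes a factor of at least
$$\prod_{d\ge1}P(\xi\le d)\ge1-\mathbb E\zeta\ge1/2.$$
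So the requirements hold with probability at least $2^{-\nu-1}\prod|J_i|^{-7}$.

Condition on them. The tokens remain independent, and those outside the $J_i$ become stochastically smaller. The expected number of bits used is at most $7(x'-x)\le14s$, so the token field is too short with probability less than $1/4$.

For independent copies of $\zeta$, the maximal ergodic inequality states that $\zeta_1+\dots+\zeta_y>\lambda y$ holds for some $y$ with probability at most $\mathbb E\zeta/\lambda$. Apply it from both ends, with $\lambda=1/160$, to the tokens outside the $J_i$. With probability at least $3/4$ both bounds hold for all $y$. The additional bursts then cover at most $y/160$ of the first $y$ steps. Those that meet the last $y$ steps start within the last $2y$ steps, so they have total length at most $y/80$.

The switch bit costs another factor $1/2$. $\square$

Let $W$ be a finite set of words. We say that a word lies in an interval if its length does. An integer $x$ is **$K$-calm** for $W$ if every interval $(a,b]$ with $a\le x\le b$ contains at most $(b-a)/K$ words of $W$. We have:
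$$\text{at most }4K|W|\text{ integers are not }K\text{-calm for }W.\tag{3}$$
Indeed, these integers form the union of the sets $[a,b]$ for which $(a,b]$ violates the condition. In a minimal subcover each integer is covered at most twice. Each member has at most $2(b-a)$ elements, which is less than $2K$ times its number of words.

**Lemma 7** *Let $L$ be thin and $f:L\to\{0,1\}$. Fix a frame $(t_0,x,x')$. Let $W\subset L$ consist of $m$ words which lie in $(x,x']$ and have a common prefix of length $t_0$. If $m\ge2$, assume that $x$ and $x'$ are $A^3$-calm for $W$. Then, with probability at least $2^{-\kappa(m)}$, where*
$$\kappa(m)=A(2m-\sqrt m),$$
*the plan of a random program outputs $f(w)$ at the last step of every $w\in W$.*

**Proof:** We use induction on $m$. The case $m=0$ is trivial. For $m=1$ it suffices to fix the switch and the value bit.

Let $m\ge2$. We cover the words by bursts and distribute them among smaller plans. The concave term in $\kappa$ will pay for the overhead.

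*The bursts.* Take the intervals $J=(z,z']\subset(x,x']$ between consecutive $A^2$-calm integers which contain $m_J\ge1$ words. They contain all of $W$. Every word in $J$ has length at least $z+A^2$. The argument for (3) applies between $z$ and $z'$, and gives
$$A^2\le|J|\le5A^2m_J.$$
Let $z'$ be the end of the last such burst meeting the first $y$ steps. Since $x$ is $A^3$-calm, the bursts up to $z'$ have total length at most $5(z'-x)/A$. Hence $z'-x\le2y$, and they cover at most $10y/A\le y/80$ steps. The same holds at $x'$, so Lemma 6 applies.

*The entries.* Fix one of these bursts. For $i=2,\dots,\omega$ and each word $u$ of length $b_{i-2}$ we define an endpoint $x_i(u)$. We write $x_{i-1}(u)$ for the endpoint already assigned to the appropriate prefix of $u$, starting with $x_1=b_1$. Put
$$V(i,u)=\{w\in W:\ u\text{ is a prefix of }w,\ \ x_{i-1}(u)<|w|\le b_{i+2}\}.$$
If $|V(i,u)|\le1$, let $x_i(u)=b_i$. Otherwise let $x_i(u)$ be the least integer $\ge b_i$ that is $A^3$-calm for $V(i,u)$. Put
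$$W(i,u)=\{w\in V(i,u):\ |w|\le x_i(u)\}.$$
Call $e=(i,u)$ an **entry** if $V(e)\neq\emptyset$. Write $n_e=|V(e)|$, $m_e=|W(e)|$ and $o_e=x_i(u)-b_i$.

We have $b_{i+2}-b_{i-2}\le81s_i$. If $n_e\ge2$, thinness and (3) therefore give
$$n_e\le162s_i/A^4,\qquad o_e\le4A^3n_e\le s_i/16.\tag{4}$$
So $o_e$ is always a possible offset. The interval $(b_{i-1},b_{i+2}]$ lies within distance $74s_i$ of an $A^2$-calm end of the burst. Hence
$$\sum_u n_{(i,u)}\le74s_i/A^2.\tag{5}$$
In particular, a block with an entry has $s_i\ge A^2/74$ and $i\ge3$.

The sets $W(e)$ partition the words of the burst. If $u^-$ is the prefix of $u$ of length $b_{i-3}$, then
$$W(i,u)\subset V(i,u)\cap V(i-1,u^-).\tag{6}$$
Consequently, if $m_e\ge2$, both $x_{i-1}(u)$ and $x_i(u)$ are $A^3$-calm for $W(e)$. Moreover, (4) and $s_i\le5A^2m$ give $m_e\le m/2$. So the induction hypothesis applies to $W(e)$ in the frame $(b_{i-2},x_{i-1}(u),x_i(u))$.

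*The tables.* Let $E_e$ be the set of programs of size $s_i$ which have offset $o_e$ and are correct on $W(e)$ in this frame. These two conditions concern different fields. So $E_e$ has probability at least $2^{-k_e}$, where
$$k_e=\kappa(m_e)+3\log(o_e+1)+1.$$
Since $o_e\le4A^3n_e$ and $\kappa(m_e)\le2An_e$,
$$k_e+c_1\sqrt{k_e}\le\kappa(m_e)+c_2\sqrt{An_e}\le(2+c_2)An_e.\tag{7}$$
By (5), these numbers sum to at most $s_i$ over the entries of block $i$. Thus Lemma 3 applies to each block whose entries have different keys.

We require three events:

1. The layout is accepted and contains our bursts.
2. In each block the entries have different keys.
3. Each table maps the key of each of its entries $e$ into $E_e$.

They imply correctness. Indeed, by (6), on input $w\in W(i,u)$ the programs selected for blocks $i-1$ and $i$ have the intended offsets. So the program of block $i$ runs in the intended frame and outputs $f(w)$.

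*The probability.* Let $R=\sum_e\sqrt{m_e}$, summed over the entries of all our bursts. A word of $V(i,u)$ belongs to some $W(j,u')$ with $i\le j\le i+2$, where $u'$ extends $u$. Each $(j,u')$ arises in this way from at most three entries. Therefore
$$\sum_e\sqrt{n_e}\le3R,\qquad\sum_J\sqrt{m_J}\le R.$$

By Lemma 6, the first event has probability at least $2^{-c\sqrt A\,R}$.

For the second event, each block with an entry makes one request, at time $b_{i-2}-t_0$ and with precision $s_i$. These times are different, and (5) gives the conditions on $s$ and $U$ in Lemma 4. So the second event has probability at least $2^{-3R}$, independently of the first.

Given the layout and the seed, the tables are independent and uniform. By Lemma 3 and (7), the third event has conditional probability at least $2^{-\sum\kappa(m_e)-3c_2\sqrt A\,R}$.

Altogether, the negative logarithm of the probability of success is at most
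$$\sum_e\kappa(m_e)+c\sqrt A\,R=2Am-(A-c\sqrt A)R.$$
From $\sum m_e=m$ and $m_e\le m/2$ we get $R\ge\sqrt{2m}$. For large $A$ we have $A-c\sqrt A\ge A/\sqrt2$, and the bound is at most $\kappa(m)$. $\square$

It remains to run all levels of the recursion on finitely many registers without falling behind the input.

**Theorem 8** *There is an adding machine working in real time with the following property. For every thin $L$ and every $f:L\to\{0,1\}$, one of its registers can be initialized such that the output after each $w\in L$ is $f(w)$.*

**Proof:** *The initial value.* Regard all steps as one infinite burst, with $b_0=0$ and $b_i=2^{i+1}$ for $i\ge1$. As the key for block $i$ use the first $b_{i-2}$ input bits themselves, padded with zeros.

Define the entries as in Lemma 7, with $L$ in place of $W$. The sets $V(e)$ are finite, and at most $y/A^2$ words of $L$ have length at most $y$. So (4)–(7) remain valid, with Lemma 7 in place of the induction hypothesis. By Lemma 3, each block has a table that maps the key of every entry $e$ into $E_e$. With these tables the infinite burst is correct on $L$. Their concatenation, with a zero after each bit, is the binary expansion of the initial value.

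*The schedule.* For the moment, give each plan that is encountered a **process** with its own control, tapes and arithmetic registers. To *set up* a process of size $s$ means to load its seed and to decode its program into a list of plain steps, block lengths and tables. This takes $O(s)$ instructions. We show below that *removing* a process also takes $O(s)$ instructions.

At any step the running processes form a chain $P_0,\dots,P_n$, where $P_0$ runs the infinite burst and the step is plain for $P_n$. **Only $P_n$ and $P_{n-1}$ work during this step.** We maintain the invariant that, at its plain steps, a process has recorded all input bits since its start and has an up-to-date fingerprint.

The process $P_n$ outputs its value, records the input bit and updates its fingerprint. It also passes to $P_{n-1}$ the two oldest recorded bits not yet passed, or as many as there are.

When $P_n$ ends, it has passed all its bits. Otherwise, let $y>0$ be the number of steps since the last plain step after which none was pending, or since its start if there is no such step. At least $39y/40$ of these steps are plain, and each of them passes two bits. But only $y$ bits have arrived.

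Suppose $P_n$ belongs to block $i$. During the plain steps of $P_n$, the process $P_{n-1}$ records the bits it receives and performs the following tasks in order, omitting those that concern nonexistent blocks.

1. Remove the process of block $i-1$.
2. Advance its own fingerprint to time $b_{i-1}$. These bits have been received, because $b_{i-1}\le x_{i-1}$.
3. Read the key, by popping bits and pushing them back, and evaluate the table of block $i+1$.
4. Set up the process of block $i+1$.
5. Feed the bits after time $b_{i-1}$ into the fingerprint of the new process, and continue to do so as further bits arrive.

($P_0$ keeps no fingerprint and copies its key from its record.) Apart from a bounded amount of work per arriving bit, the tasks take $O(s_i)$ instructions. The process $P_n$ has at least $s_i/3$ plain steps. With a sufficiently large constant number of instructions per step, the next process is therefore ready at time $x_i$.

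The first and last blocks of a burst have length 4. So it takes bounded time to set up the first process at the start of the burst. It also takes bounded time, at the end of the burst, to remove the last process and to advance the fingerprint from $b_{\omega-1}$ to $b_\omega$. This restores the invariant. Every plan begins and ends with a plain step, so only a bounded number of such transitions occur in any step.

*Sharing the storage.* The process $P_0$ has storage of its own. Sort the other processes into six classes, by depth modulo 2 and block index modulo 3, and give each class one set of registers.

A process of depth $d$ exists only while $n\ge d$, and it is accessed only while $n\in\{d,d+1\}$. Coexisting processes of equal depth belong to different classes. Hence, if two processes of one class coexist, the shallower one is not accessed during the entire life of the deeper one. It therefore suffices that each process restores, on removal, the storage it found.

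For tapes and the saved control state this is done by pushing markers on the stacks and finally popping down to them.

On its arithmetic registers, a process of size $s$ needs at most $\tau=cs$ pushes, pops and additions in its entire life. If these registers started at $0$, all their values would be multiples of $2^{-\tau}$. On set-up, push $2\tau$ zeros onto each of them. The old contents now act as errors in $[0,2^{-2\tau})$. Each instruction keeps the errors nonnegative and at most doubles the largest one. So they stay below $2^{-\tau}$ and change no popped bit and no carry.

Keep a log of these instructions and of the popped bits on a tape. On removal, undo the instructions in reverse order and pop the $2\tau$ zeros. This restores the registers exactly, in $O(s)$ instructions. $\square$

## 4 Approximation in the maximum norm

A set of finite density becomes thin when time is stretched by a constant factor. A network can perform this stretching inside its recursive part.

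**Theorem 9** *For every $C\ge1$ and every integer $k\ge1$ there is a ReLU-threshold network with $O(Ck)$ neurons such that every $f:L\to[0,1]$, on every $L\subset\Sigma^*$ with $C(L)\le C$, is approximated with accuracy $2^{-k}$ for a suitable initial context. The encoding dimension is an absolute constant. The weights come from a finite set of rationals that depends only on $\Sigma$.*

**Proof:** Let $D=\lceil7CA^4\rceil$. Give the letters binary codes $\bar a$ of equal length, and let $\varphi$ be the homomorphism with $\varphi(a)=\bar a\,0^{kD}$. For $wa\in L$ and $1\le j\le k$, label the word
$$\varphi(w)\,\bar a\,0^{jD}$$
with the $j$-th binary digit of $f(wa)$, where $1=0.11\ldots$

The set of labeled words is thin. They have length at least $D\ge A^4$. Consider those which extend a given $u$ by at most $r$ bits. If $r<D$, they continue $u$ by zeros only, and different lengths are at least $D$ apart. So there is at most one.

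If $r\ge D$, they come from words of $L$ which extend the letters completed in $u$ by fewer than $2+r/(kD)$ letters. There are at most $C(3+r/(kD))$ such words, and each contributes at most $\min(k,2r/D)$ labeled words. The total is at most $7Cr/D\le r/A^4$.

Now simulate the machine of Theorem 8. The context holds its registers and the indicator vector of its control state. The possible new values of a register are
$$x,\quad\frac{x+\beta}2,\quad2x-H(2x-1),\quad x+x'-H(x+x'-1),\quad x-x'+1-H(x-x').$$
Threshold neurons compute the new control state, and also bits $\chi$ that indicate which of these values applies. The selection is made by **gates**
$$\chi y=\max(0,\,y+\chi-1),\qquad y\in[0,1],\ \chi\in\{0,1\}.$$
So one instruction needs a bounded number of neurons.

The network $g$ computes $\bar a$ from $a$ with threshold neurons and then executes the $O(kD)$ instructions for $\varphi(a)$. It combines the $k$ relevant output bits into one number by repeated halving and stores this number in one more context neuron, which $h$ outputs. The initial value of that neuron takes care of the empty word. $\square$

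For the converse we use the counting method of [11, 15]. Fix a finite set of piecewise polynomial activation functions, each with finitely many pieces and not necessarily continuous.

**Lemma 10** *Consider an architecture with $N$ neurons and $n$ adjustable real parameters, which include the initial context. If it can approximate every $f:L\to[0,1]$ with accuracy $2^{-k}$, where $k\ge2$, then*
$$C(L)\le c\,\max(n^2,\ nN/k).$$
*Here $c$ depends only on the activation functions. For $k=2$ it suffices to assume this for Boolean $f$.*

**Proof:** Take $p$ words $uv\in L$ with $|v|<r$. Treat the context after $u$ as the free parameter, in place of the initial context.

On each continuation at most $Nr$ neurons are evaluated. Once a polynomial piece has been chosen for every evaluation, all intermediate values are polynomials of degree at most $2^{cNr}$ in the parameters. Consequently, the outputs on all $p$ words, rounded to the nearest multiple of $2^{2-k}$ in $[0,1]$, are determined by the signs of at most $p\,2^{k+cNr}$ such polynomials.

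By Warren's bound, in the form given in [11], $m\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(8edm/n)^n$ sign vectors. On the other hand, all $(2^{k-2}+1)^p\ge2^{pk/2}$ rounded outputs must occur. Hence
$$pk\le c\,n\,(Nr+k+\log p).$$
If $p$ exceeds a suitable constant times $n^2$, the last two terms contribute at most $pk/2$, and $p/r\le2cnN/k$ follows. Otherwise $p/r\le p=O(n^2)$. $\square$

**Theorem 11** *Let $L\subset\Sigma^*$ be nonempty. ReLU-threshold networks can approximate every bounded real function on $L$ arbitrarily well in the maximum norm if and only if $C(L)<\infty$.*

*Moreover, if $C(L)=\infty$, then for each of the following classes there is a function $f:L\to\{0,1\}$ that no network of the class approximates with accuracy $1/4$:*

*(a) networks with a fixed finite set of piecewise polynomial activation functions;*

*(b) networks in which all neurons, except possibly a linear output of $h$, have a fixed bounded Lipschitz activation function, such as the standard sigmoid.*

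**Proof:** Sufficiency follows from Theorem 9 by rescaling the output.

For (a), enumerate the architectures. By Lemma 10 there are constants $C_j$ such that the $j$-th architecture fails on some Boolean labeling of each set of density greater than $C_j$.

For (b), enumerate the pairs consisting of an architecture and an integer bound on its $n$ parameters. For each pair all contexts lie in a bounded box. So the outputs on words $uv$ with $|v|<r$ are $\Gamma^r$-Lipschitz in the weights and in the context after $u$, for some $\Gamma$ that depends only on the pair. Parameter vectors that realize different labelings of $p$ such words have distance at least $\Gamma^{-r}/2$. If all labelings occur, a volume comparison gives $2^p\le(c\Gamma^r)^n$, with $c$ depending on the pair. Thus constants $C_j$ exist in this case too.

Removing finitely many words from $L$ leaves its density infinite. Hence there are pairwise disjoint finite sets $L_j\subset L$ with $C(L_j)>C_j$. On $L_j$ choose a labeling on which the $j$-th member of the enumeration fails, and put $f=0$ elsewhere. $\square$

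**Example:** The unary domain has density 1 and the binary domain has infinite density. These are the two cases of [13]. The language $\{a^nb^n\}$ has finite density, and $a^*b^*$ does not. More generally, a regular language has finite density exactly if it has $O(r)$ words of length less than $r$, because every prefix has the same continuations as some prefix of bounded length. $\square$

**Example:** In general the growth of $L$ does not decide the matter. The set $\{0^{2^j}v:\ j\ge 1,\ v\in\{0,1\}^j\}$ has at most $2r$ words of length less than $r$, but its density is infinite. On the other hand, let $v_1,v_2,\dots$ be any list of words, and let $\#$ be a new letter. Then $\{v_j\#^j:\ j\ge1\}$ has density 1. So an arbitrary label of the $j$-th word can be produced after a delay of $j$ steps, however long that word is. $\square$

## 5 Approximation in probability

On finitely many inputs the threshold neurons can be replaced by continuous ones. This carries the bound of Theorem 9 over to the usual activation functions.

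**Corollary 12** *Let $\sigma$ be the ReLU or a squashing function with a local linearity. Let $L$ be finite and nonempty, and $k\ge2$. There is a network with activation $\sigma$ and linear output neurons, with $O(C(L)k)$ neurons and bounded encoding dimension, which approximates every $f:L\to[0,1]$ with accuracy $2^{-k}$ by choice of the initial context.*

*For the ReLU, every network with this approximation property and encoding dimension $l$ has $\Omega(C(L)k/l)$ neurons, provided that $C(L)>cl^2$. If all weights may depend on $f$, a ReLU architecture still needs $\Omega(\sqrt{C(L)})$ parameters.*

**Proof:** Apply Theorem 9 with $k+1$. There are only finitely many rounded functions on $L$, so only finitely many computations matter.

Replace each $H(x)$ by $H(x+\eta)$, where $\eta>0$ is smaller than the absolute value of every negative argument in these computations. The computations are unchanged, and now no argument lies at a jump. Away from its jump, a threshold is exactly a difference of two ReLUs. This proves the upper bound for the ReLU.

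For squashing $\sigma$, the function $\sigma(Kx)$ tends to $H(x)$ uniformly away from $0$ as $K\to\infty$. A gate is approximated by
$$\frac{\sigma\big(x_0+\eta y-K(1-\chi')\big)-\sigma\big(x_0-K(1-\chi')\big)}{\eta\,\sigma'(x_0)},\qquad\chi'=\sigma\big(K'(\chi-\tfrac12)\big),$$
where $x_0$ is the point of local linearity. Choose first $\eta$ small, then $K$ large, and then $K'$ large. The expression then approaches $y\,H(\chi-\frac12)$, uniformly for bounded $y$ and for $\chi$ near $0$ or $1$. Each neuron is thus approximated uniformly near the finitely many arguments that occur, by a bounded number of neurons. So the additional error can be made smaller than $2^{-k-1}$.

The lower bounds are Lemma 10, with $n=l$ and with all parameters adjustable, respectively. $\square$

For instance, take $p$ words of length $T$ that differ within their first halves. Then $C(L)\le\max(1,2p/T)$. So $O(1+p/T)$ sigmoidal neurons classify them in any prescribed way, and a bounded number of neurons suffices if $T\ge p$.

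As in [13], a network approximates $f$ **in probability** with accuracy $\epsilon$ and confidence $\delta$ if the inputs on which the error exceeds $\epsilon$ have probability less than $\delta$. This is always possible with enough neurons. We can now say when their number can be bounded in advance.

**Corollary 13** *The following are equivalent for nonempty $L\subset\Sigma^*$.*

*(a) $C(L)<\infty$.*

*(b) For every $\epsilon>0$ there is $N$ such that every $f:L\to[0,1]$ can be approximated with accuracy $\epsilon$, for every probability measure on $L$ and every confidence $\delta>0$, by a ReLU network with at most $N$ neurons.*

*Under (a), $N=O(C(L)\log(1/\epsilon))$ suffices for $\epsilon\le1/2$, and the same bound holds for standard sigmoidal networks.*

**Proof:** Assume (a). Choose a finite subset of $L$ of probability greater than $1-\delta$. Its density is at most $C(L)$, so Corollary 12 applies.

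Assume $C(L)=\infty$ and fix $N$. There are finitely many architectures with at most $N$ neurons. The proof of Theorem 11 gives a finite labeled set $L'\subset L$ on which each of them fails to reach accuracy $1/4$. The uniform distribution on $L'$, with $\delta<1/|L'|$, contradicts (b). $\square$

## 6 Conclusion

A recurrent network of the kinds considered here can draw only a bounded number of bits from its state in each step. We have shown that, with ReLU and threshold neurons, this is the only obstacle to universal approximation in the maximum norm on symbolic data. The number of words, their lengths and the complexity of the domain matter only through the local density. The same quantity controls the size of ReLU networks on each finite data set. On domains of finite density we also obtain bounds of the two kinds requested in [13]: Theorem 9 bounds the weights, and Corollary 13 bounds the number of neurons for an entire function.

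The construction has limitations. Like the unary construction of [13], it relies on exact real arithmetic. Its recursive part is deep, its constants are large, and the weights in Section 5 grow with the length of the words.

For infinite domains in the maximum norm, we have proved sufficiency only with threshold neurons, which are used to read the digits of sums. For pure ReLU networks and for the standard sigmoid, finite density is necessary, and it remains open whether it is sufficient. It also remains open where the optimal number of parameters lies between $\sqrt{C(L)}$ and $C(L)$ when all weights may be adapted.
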